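# Convexity on average and the complexity of inference in Correlated Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference under logistic-normal priors is widely held to be intractable, and nonconjugacy is usually blamed. We show that, for documents generated by the model, the obstacle is correlation. If the covariance is diagonal, the topic mixture can be estimated in polynomial time with risk within any fixed $\varepsilon$ of the Bayes risk. This holds for arbitrary topics, arbitrarily long documents, and variances of any constant size. If covariances of size $\delta$ are allowed inside blocks of bounded size, then under the sparse parity assumption every polynomial-time estimator misses the Bayes risk by $\Omega(\delta)$ for some topics. The algorithm rests on a convexity property that holds on average over documents, although individual posteriors can be far from log-concave.

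## 1 Introduction

The basic inference task in the Correlated Topic Model (CTM) of Blei and Lafferty (2007) is to estimate the topic mixture of a document, given the model. Than and Ho (2013) proposed that the instances met in practice are much easier than the worst case. Their explanation was *probable convexity*: the logistic-normal log-density should be concave at most points. For $K$ topics and covariance $sI$, their bound is informative only when $s=O(1/\log K)$. At constant variance, concavity fails at almost every point.

Other guarantees leave this regime open. Than and Doan (2015) study convergence to stationary points. Arora et al. (2016) need well-conditioned topics and documents long enough to identify the mixture. Nickl and Wang (2020) and Xun et al. (2025) use local log-concavity and a suitable starting point. Optimality results for message passing require random designs (Barbier et al., 2019). On the negative side, Sontag and Roy (2011) treat worst-case documents under Dirichlet priors, and Gupta et al. (2024) build their hard prior from a one-way function. We know of no earlier result that decides whether the Bayes risk of CTM can be approached efficiently at constant variance.

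We prove two theorems on this question.

* **Without correlation there is no computational gap** (Theorem 2). For diagonal covariance, a polynomial-time algorithm comes within $\varepsilon$ of the Bayes risk. Nothing is assumed about the topics. The exponent of the running time does not depend on the document length.
* **Arbitrarily small correlations create a gap** (Theorem 3). Under a standard cryptographic assumption, this happens already for documents of $O(K)$ words.

The key to the first theorem is a change of unknown. We do not optimize over the mixture of one document. We look for a rule that predicts, in every document, how the marginal likelihood changes when a word is deleted. Thorin's (1977) theorem on the lognormal law gives this problem a property that we call *convexity on average*. Mirror descent then needs only a constant number of iterations, and its iterates can be evaluated recursively on subdocuments.

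Several ingredients are borrowed. Likelihood ratios of neighboring counts go back to Robbins (1956), and they are the scores of discrete diffusion models (Lou et al., 2024). Deleting words recalls collapsed variational inference (Asuncion et al., 2009). Convexity on average is a relative of variational coherence (Zhou et al., 2017), and our iteration is the composite mirror descent of Duchi et al. (2010). The hardness proof converts small statistical leakage into rare complete leakage, as do Duc et al. (2014).

**Organization.** Section 2 defines convexity on average, and Section 3 establishes it for lognormal weights. Section 4 states the results for CTM and related models. Section 5 presents the algorithm, and Section 6 proves the lower bound.

**Notation.** There are $K$ topics, indexed by $i$, and $V$ terms, indexed by $j$.

| Symbol | Meaning |
|---|---|
| $y$, $\lvert y\rvert$ | a document as a count vector, and its length |
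| $y-j$ | $y$ with one occurrence of term $j$ deleted |
| $\nabla_jf(y)$ | $f(y-j)-f(y)$ |
| $D(a\Vert b)$ | $a\log(a/b)-a+b$, which is at least $(\sqrt a-\sqrt b)^2$ |
| $\lVert X\rVert_p$ | $(\mathbb E\lvert X\rvert^p)^{1/p}$ for a random variable $X$ |

## 2 Convexity on average

We begin with documents of Poisson length. Fixed lengths are treated in Section 5.3.

Let $w_1,\dots,w_K$ be independent positive weights, and let $A$ be a nonnegative $V\times K$ matrix without zero rows. Put
$$b=Aw,\qquad t_i=\sum_jA_{ji},\qquad a_j=\sum_iA_{ji}.$$
Given $w$, the counts $y_j$ are independent Poisson variables with means $b_j$. Write $P(y)$ for the marginal probability of $y$. We want to compute $m_i(y)=\mathbb E[w_i\mid y]$.

For $y_j\ge1$, the form of the Poisson probabilities gives
$$r_j^*(y):=\mathbb E[1/b_j\mid y]=\frac{P(y-j)}{y_jP(y)}=\frac1{\sum_iA_{ji}m_i(y-j)}.\tag{1}$$
For a positive vector $z$ indexed by the terms occurring in $y$, define
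$$q_{ij}(z)=y_jA_{ji}z_j,\qquad \rho_i(z)=\sum_jq_{ij}(z)-t_i .$$
A star denotes evaluation at $r^*$. By (1), every integrable $f$ satisfies
$$\mathbb E\sum_jq^*_{ij}\,f(y-j)=t_i\,\mathbb Ef(y).\tag{2}$$

**Definition 1 (rule).** Fix $C_0>0$ and let $\mathcal Z(y)=\{z>0:\rho_i(z)\le C_0\text{ for all }i\}$. A *rule* $r$ assigns a vector $r(y)\in\mathcal Z(y)$ to every document. It may be random, independently of $(w,y)$.

A rule defines operators and functions
$$M_i^rf(y)=\sum_jq_{ij}(r)f(y-j)-t_if(y),\qquad g^r_{i,u}=e^{uM^r_i}1\quad(u\ge0).$$
Let $(y_v)_{v\ge0}$ be the Markov chain that starts at $y$ and deletes term $j$ at rate $q_{ij}(r)$. The Feynman–Kac formula gives
$$g^r_{i,u}(y)=\mathbb E_{\rm chain}\exp\int_0^u\rho_i(r)(y_v)\,dv\ \in\ [e^{-t_iu},e^{C_0u}].\tag{3}$$

A *kernel* is a nonincreasing Lipschitz function on $[0,\infty)$ with compact support. Given kernels $k_1,\dots,k_K$, define the estimates and the error of a rule by
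$$m_i^r=\int_0^\infty k_i(u)\,g^r_{i,u}\,du,\qquad 
\mathcal E(r)=\sum_i\int_0^\infty(-k_i'(u))\;\mathbb ED(g^*_{i,u}\Vert g^r_{i,u})\,du\ \ge 0 .$$
Each rule also defines, at each document, a convex loss
$$\ell^r(z)=\sum_{i,j}q_{ij}(z)\,m_i^r(y-j)+\varphi(z),\qquad \varphi(z)=-\sum_jy_j\log z_j .$$
Evaluating $\ell^r$ requires no knowledge of $r^*$.

We measure distances by the Bregman divergence
$$\mathcal B(z,z')=\sum_jy_ja_jD(z_j\Vert z_j')+\frac12\sum_i(\rho_i(z)-\rho_i(z'))^2 .$$
Since $\sum_iq_{ij}(z)=y_ja_jz_j$, it satisfies
$$\mathcal B(z,z')\ge\sum_{i,j}\Big(\sqrt{q_{ij}(z)}-\sqrt{q_{ij}(z')}\Big)^2+\frac12\sum_i(\rho_i(z)-\rho_i(z'))^2.\tag{4}$$
Put $\Psi(r)=\mathbb E\,\mathcal B(r^*,r)$.

**Definition 2 (convexity on average).** The inference problem is *$\gamma$-convex on average* if every rule with $\Psi(r)<\infty$ satisfies
$$\mathcal E(r)\le\mathbb E[\ell^r(r)-\ell^r(r^*)]+\gamma\,(K+\Psi(r)).$$

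This is the inequality that first-order methods need: error is bounded by regret against a computable convex loss. It is required only in expectation over documents.

## 3 Convexity on average for lognormal weights

Fix $0<s_0\le s_1$. Let $\mathcal P$ be the compact family of lognormal laws with $\operatorname{Var}(\log w)\in[s_0,s_1]$ and $\mathbb Ew\in[1,2]$. In Sections 3–5, $C$ denotes constants that depend only on $s_0,s_1$.

We use two facts about a density $\pi\in\mathcal P$. First, its score is
$$\psi(w)=-\frac{\pi'(w)}{\pi(w)}=\frac1w\left(1+\frac{\log w-\mathbb E\log w}{\operatorname{Var}(\log w)}\right).$$
It is bounded above uniformly over $\mathcal P$, and we take $C_0$ to be such a bound. Also $\mathbb E\psi^2\le C$ and $\mathbb Ew^{\pm8}\le C$.

Second, the lognormal law is a generalized gamma convolution (Thorin, 1977; Bondesson, 1992). This means that
$$-\log\mathbb Ee^{-\lambda w}=\int_0^\infty(1-e^{-\lambda u})\frac{h(u)}u\,du\qquad(\lambda\ge0)\tag{5}$$
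for a completely monotone function $h$. In particular, $h$ is convex and $h'<0$. Differentiating (5) gives the classical identities $w\pi(w)=(h*\pi)(w)$ and $\int h=\mathbb Ew$.

Let $\tau,\zeta\in(0,1)$ and $I=[\tau,1/\tau]$. We say that a kernel $k$ *fits* $\pi$ if
$$h-k\text{ is nonincreasing},\qquad\int(h-k)\le\zeta,\qquad -k'\ge-h'/2\text{ on }I .$$
The first condition implies $k\le h$.

**Theorem 1.** *Suppose that each $w_i$ has a law in $\mathcal P$ and that $k_i$ fits it. Then, for every $A$, the ratios $r^*$ form a rule, and the inference problem is $C\zeta^{1/8}$-convex on average.*

Finitely many kernels suffice, so they can be built into an algorithm.

**Lemma 1.** *For all $\tau,\zeta$ there are $\kappa\in(1,2]$ and a finite list of kernels with the following property. For every law in $\mathcal P$ with mean one, a single kernel of the list fits all its rescalings by factors in $[1,\kappa]$.*

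*Proof.* The Laplace transform of $h$ is the derivative of (5), which is continuous in the parameters of $\pi$. The functions $h$ are convex and differentiable. Hence $h$ and $h'$ depend continuously on the parameters, locally uniformly on $(0,\infty)$.

Given $\pi$, take $k(u)=(1-\epsilon)\big(h(\max(u,\epsilon))-h(1/\epsilon)\big)_+$. Then $k'=(1-\epsilon)h'$ on $(\epsilon,1/\epsilon)$ and $k'=0$ elsewhere. Moreover $\int k\to\int h$ as $\epsilon\to0$. For small $\epsilon$, this kernel fits every law in a neighborhood of $\pi$. Compactness finishes the proof. ∎

The letter $B$ will denote constants that may also depend on this list. By (3), $0\le m_i^r\le B$. The next lemma is the reason why document length will not affect the number of iterations.

**Lemma 2.** *Every rule satisfies $\mathbb E\sum_{i,j}q_{ij}(r)(\nabla_jm_i^r)^2\le B(K+\Psi(r))$.*

### 3.1 Proof of Theorem 1

*The true rule.* The derivative of the Poisson log-likelihood in $w_i$ is $\sum_jy_jA_{ji}/b_j-t_i$. Integration by parts gives
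$$\rho_i^*=\mathbb E[\psi_i(w_i)\mid y]\le C_0,\tag{6}$$
so $r^*$ is a rule.

By (1), $Pg^*_{i,u}$ solves the forward equation of the process that adds term $j$ at rate $A_{ji}$. It is therefore the law of the document when $w_i$ is replaced by $w_i+u$. With $w\pi=h*\pi$, this yields
$$g^*_{i,u}=\mathbb E\Big[\frac{\pi_i(w_i-u)}{\pi_i(w_i)}\,\Big|\,y\Big],\qquad \mathbb Eg^*_{i,u}=1,\qquad m_i=\int h_i(u)g^*_{i,u}\,du.\tag{7}$$

Fix $i$ and drop it from the notation. Write $q_j=q_{ij}(r)$ and $\rho=\rho_i(r)$, and set
$$H=\mathbb E\sum_j\big(\sqrt{q_j}-\sqrt{q_j^*}\big)^2,\qquad\Gamma(f)=\mathbb E\sum_jq_j^*(\nabla_jf)^2 .$$
Expanding the square and using (2), we obtain for square-integrable $f$
$$\Gamma(f)=\mathbb E[\rho^*f^2]-2\,\mathbb E[fM^*f].\tag{8}$$

*Step 1: an entropy inequality.* Put $g=g_u^*$, $\hat g=g_u^r$, $f=\log(g/\hat g)$ and $G(u)=\mathbb ED(g\Vert\hat g)$. The bounds in (3) allow differentiation under the expectation:
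$$G'(u)=\mathbb E[fM^*g]-\mathbb E[e^fM^r\hat g]+\mathbb E[M^r\hat g].$$
By (2), the first two terms add up to
$$\mathbb E\sum_jq_j^*\,g(y-j)\Big[-\nabla_jf+1-\frac{r_j}{r_j^*}e^{-\nabla_jf}\Big].$$
The bracket is at most $\log(r_j^*/r_j)$, because $1-x\le-\log x$. Again by (2), the third term equals $\mathbb E\sum_j(q_j-q_j^*)\hat g(y-j)$. Multiply by $k(u)$ and integrate by parts, using $G(0)=0$:
$$\int(-k')G\le\mathbb E\sum_jq_j^*\,m^{r^*}(y-j)\log\frac{r_j^*}{r_j}+\mathbb E\sum_j(q_j-q_j^*)\,m^r(y-j).$$

Let $d_i=m_i-m_i^{r^*}=\int(h_i-k_i)g^*_{i,u}\,du$. By (1), $\sum_iq^*_{ij}m_i(y-j)=y_j$. Thus the unknown posterior means cancel when we sum over topics:
$$\mathcal E(r)\le\mathbb E[\ell^r(r)-\ell^r(r^*)]+\sum_i\mathbb E\sum_jq^*_{ij}\,d_i(y-j)\log\frac{r_j}{r_j^*}.\tag{9}$$

*Step 2: the remainder $d$ is small and stable.* We have $0\le d\le m$ and $\mathbb Ed\le\zeta$. Hence $\mathbb Ed^2\le(\mathbb Ed\;\mathbb Em^3)^{1/2}\le C\zeta^{1/2}$.

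For fixed $y$, the function $u\mapsto g_u^*(y)$ is smooth and bounded, with $g_0^*=1$. Also $uh(u)\to0$ as $u\to0$. Integration by parts therefore gives
$$M^*d=\int-(h-k)'\,(g_u^*-1)\,du\ \ge\ -\int(-h')\,(1-g_u^*)_+\,du .$$
Hellinger distance decreases in passing from weights to documents, so
$$\|(1-g_u^*)_+\|_2\le2\big\|1-\sqrt{g_u^*}\big\|_2\le2\big\|\sqrt{\pi(\cdot-u)}-\sqrt\pi\big\|_{L^2(dw)}\le u\|\psi\|_2 .$$
Since $\int u(-h')=\mathbb Ew$, the negative part of $M^*d$ has $L^2$ norm at most $C$. Now $d\ge0$, so (6) and (8) give $\Gamma(d)\le C\zeta^{1/4}$.

*Step 3: the last term of (9).* We use
$$q^*_j\log\frac{r_j}{r_j^*}\le2\sqrt{q_j^*}\big(\sqrt{q_j}-\sqrt{q_j^*}\big)\le q_j-q_j^*.$$
Apply the first inequality and write $d(y-j)=d(y)+\nabla_jd$. Then apply the second inequality to the part containing $d(y)$. The contribution of topic $i$ is at most
$$\mathbb E[d\,(\rho-\rho^*)]+2\sqrt{\Gamma(d)H}\le C\zeta^{1/8}\big(1+H+\|\rho-\rho^*\|_2^2\big).$$
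Summing over $i$ and using (4) proves the theorem. ∎

### 3.2 Proof of Lemma 2

Keep the notation above, and let $f=m_i^r\in[0,B]$. Then $M^rf=\int(-k')g_u^r\,du-k(0)\ge-B$, and
$$M^*f=M^rf+(\rho^*-\rho)f+\sum_j(q_j^*-q_j)\nabla_jf .$$
For nonnegative numbers,
$$|a-a'|\le2\sqrt a\,\big|\sqrt a-\sqrt{a'}\big|+\big(\sqrt a-\sqrt{a'}\big)^2.\tag{10}$$
Substituting into (8) gives $\Gamma(f)\le B\big(1+\|\rho-\rho^*\|_2+\sqrt{\Gamma(f)H}+H\big)$. Hence $\Gamma(f)\le B(1+\|\rho-\rho^*\|_2^2+H)$.

Finally, $q_j\le2q_j^*+2(\sqrt{q_j}-\sqrt{q_j^*})^2$ implies $\mathbb E\sum_jq_j(\nabla_jf)^2\le2\Gamma(f)+BH$. Sum over $i$ and use (4). ∎

## 4 Inference of topic mixtures in CTM

A CTM has topics $\beta_1,\dots,\beta_K$, which are distributions over terms, a mean $\mu\in\mathbb R^K$ and a covariance $\Sigma$. A document of length $N$ is generated in two steps.

1. Draw $x\sim\mathcal N(\mu,\Sigma)$ and set $\theta_i=e^{x_i}/\sum_le^{x_l}$.
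2. Draw $N$ independent words from $\sum_i\theta_i\beta_i$.

An estimator $\hat\theta$ receives the model and the document. With $p_i=e^{\mu_i}/\sum_le^{\mu_l}$, its risk is the mean squared relative error
$$R(\hat\theta)=\frac1K\sum_i\frac{\mathbb E(\hat\theta_i-\theta_i)^2}{p_i^2}.$$
For $\mu=0$ this is $K\sum_i\mathbb E(\hat\theta_i-\theta_i)^2$. At constant variance, ignoring the document gives a risk of constant order. The minimum risk $R^*$ is attained by the posterior mean $\bar\theta$.

### 4.1 Main results

**Theorem 2.** *For all $0<s_0\le s_1$ and $\varepsilon>0$ there are a constant $K_0$ and a randomized polynomial-time estimator with the following property. Let $\Sigma$ be diagonal with entries in $[s_0,s_1]$, and let $\max_ip_i\le1/K_0$. Then, for all topics and all $N\ge K_0$,*
$$R(\hat\theta)\le R^*+\varepsilon .$$
*The running time is polynomial in $N$ and in the size of the model, with an exponent depending only on $s_0,s_1,\varepsilon$.*

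This result is beyond the reach of probable concavity. For $\mu=0$ and $\Sigma=sI$, the log-density of $\theta$ has positive second derivative in the direction $e_i-e_l$ whenever $x_i$ and $x_l$ exceed the average coordinate of $x$ by one. Typically a constant fraction of the coordinates do so.

The lower bound uses the following standard assumption (Alekhnovich, 2003; see also Feige, 2002).

**Sparse parity assumption.** Fix any $\alpha>0$ and $\nu\in(0,1/2)$. Draw $\sigma\in\{\pm1\}^n$ uniformly, and draw $\alpha n$ independent uniform triples of indices. Label each triple by the product of its three signs, flipped independently with probability $\nu$. Then polynomial-size circuits have advantage $o(1)$ in distinguishing these samples from triples with uniform labels.

**Theorem 3.** *Under the sparse parity assumption, there is an absolute constant $c>0$ with the following property. For all $s,t>0$ and $\delta\in(0,1]$ there is a fixed vector $\lambda$ with entries in $[-\sqrt\delta,\sqrt\delta]$ such that, for*
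$$\mu=0,\qquad\Sigma=sI+\operatorname{diag}(\lambda\lambda^{\mathsf T},\dots,\lambda\lambda^{\mathsf T}),\qquad N=\lfloor tK\rfloor,$$
*every randomized polynomial-time estimator has $R(\hat\theta)\ge R^*+c\delta$ for some topics, for infinitely many $K$.*

### 4.2 Implication to related models

In the Dynamic Topic Model (Blei and Lafferty, 2006), the mixture of a document has an isotropic logistic-normal prior, given the parameters of its time slice. Theorem 2 applies to it at every constant variance.

The covariance in Theorem 3 is that of an Independent Factor Topic Model (Putthividhya et al., 2009) with Gaussian sources. Each source affects a bounded number of topics. So these two models, which share the same nonconjugacy, lie on opposite sides of the divide.

## 5 An algorithm for diagonal covariance

### 5.1 Derivation of the algorithm

We return to Poisson documents with weights in $\mathcal P$ that have a common mean. Mirror descent must start within distance $O(K)$ of $r^*$, however long the document is. Ridge regression provides such a start.

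Let $A_j$ be row $j$ of $A$, and put
$$F=A^{\mathsf T}\operatorname{diag}(a)^{-1}A,\qquad T=(I+F)^{-1},\qquad\bar w(y)=\mathbf 1+TA^{\mathsf T}\operatorname{diag}(a)^{-1}(y-a),$$
$$v_j^2=A_jTA_j^{\mathsf T}+(A_jT\mathbf 1)^2,\qquad\bar b_j(y)=\max(A_j\bar w(y),v_j).$$
Define
$$\Phi(z)=\sum_jy_ja_j\,D\big(z_j\,\Vert\,1/\bar b_j(y-j)\big)+\frac12\sum_i\rho_i(z)^2 .$$
This function is nonnegative, and its Bregman divergence is $\mathcal B$.

**Lemma 3.** $\mathbb E\,\Phi(r^*)\le CK$.

*Proof.* The second sum is handled by (6). For the first, use Jensen's inequality in (1) and the Poisson identity $\mathbb E[y_jf(w,y-j)]=\mathbb E[b_jf(w,y)]$. The resulting bound is
$$\sum_ja_j\,\mathbb E\Big[\log\frac{\bar b_j}{b_j}-1+\frac{b_j}{\bar b_j}\Big]\le\sum_ja_j\,\mathbb E\frac{(b_j-\bar b_j)^2}{b_j\bar b_j}.\tag{11}$$

Write
$$A_j\bar w-b_j=-A_jT(w-\mathbf 1)+\sum_lU_{jl}(y_l-b_l),\qquad U_{jl}=A_jTA_l^{\mathsf T}/a_l .$$
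The first term has $L^4$ norm at most $Cv_j$, by independence and $T^2\preceq T$.

For the second term, $|U_{jl}|\le v_j$ by Cauchy–Schwarz, and $\sum_lU_{jl}^2a_l=A_jTFTA_j^{\mathsf T}\le v_j^2$. Given $w$, its fourth moment is $\sum_lU_{jl}^4b_l+3(\sum_lU_{jl}^2b_l)^2$, which has expectation at most $Cv_j^4$. Hence $\|\bar b_j-b_j\|_4\le Cv_j$.

Now $b_j/\bar b_j\le1+|b_j-\bar b_j|/v_j$, and $\mathbb E(a_j/b_j)^8\le C$ by Jensen's inequality. By Hölder's inequality, (11) is at most
$$C\sum_jv_j^2/a_j=C\big(\operatorname{Tr}(TF)+\mathbf 1^{\mathsf T}TFT\mathbf 1\big)\le2CK.\qquad∎$$

**Algorithm 1.** The input is $A$, the variances and a document. The parameters are $\tau,\zeta$, a step size $\eta$ and a depth $L$. The kernels come from Lemma 1.

1. Define rules recursively, at every document $y$, by
$$r^0(y)=\arg\min_{z\in\mathcal Z(y)}\ \eta\varphi(z)+\Phi(z),$$
$$r^{l+1}(y)=\arg\min_{z\in\mathcal Z(y)}\ \eta\,\ell^{r^l}(z)+\mathcal B(z,r^l(y)).$$
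2. Draw $l$ uniformly from $\{0,\dots,L-1\}$.
3. Return $\hat w_i=\int_\tau^{1/\tau}k_i(u)\,g^{r^l}_{i,u}\,du$, evaluated at the input document.

Values $r^l(y)$ are computed only when needed and are then stored. Each pair $(l,y)$ has its own random bits, so each $r^l$ is a well-defined random rule.

The integrals are estimated by simulating the chain in (3). A run makes at most $|y|$ jumps and returns a number in $[0,B]$. Moreover $\sum_{i,j}q_{ij}(z)\le\sum_i(t_i+C_0)$ on $\mathcal Z(y)$. So polynomially many runs approximate $\ell^{r^l}$ uniformly on $\mathcal Z(y)$, with expected error at most $\eta$.

Each convex program is solved until its first-order optimality condition holds up to $\eta^2$. The feasible set is bounded, and $\varphi$ keeps the coordinates of the minimizer above an inverse exponential. The ellipsoid method therefore reaches this accuracy in polynomial time.

One value of $r^{l+1}$ thus needs polynomially many values of $r^l$, all at subdocuments. For constant $L$, the total time is polynomial in $|y|$, $\sum_it_i$ and the size of $A$.

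### 5.2 Why do a constant number of iterations suffice?

**Theorem 4.** *For every $\varepsilon>0$ there are $\kappa>1$ and parameters $\tau,\zeta,\eta,L$, depending only on $\varepsilon,s_0,s_1$, with the following property. Let the $w_i$ be independent lognormal weights with the given variances of $\log w_i$ and an unknown common mean in $[1,\kappa]$. Then, for every $A$,*
$$\frac1K\sum_i\mathbb E(\hat w_i-m_i)^2\le\varepsilon .$$

*Proof.* Write $r=r^l$ and $r^+=r^{l+1}$. The optimality condition and the three-point identity for Bregman divergences give
$$\eta\,\mathbb E[\ell^r(r^+)-\ell^r(r^*)]\le\Psi(r)-\Psi(r^+)-\mathbb E\,\mathcal B(r^+,r)+3\eta^2.\tag{12}$$

The linear part of $\ell^r(r)-\ell^r(r^+)$ is
$$\sum_im_i^r(y)\big(\rho_i(r)-\rho_i(r^+)\big)+\sum_{i,j}\big(q_{ij}(r)-q_{ij}(r^+)\big)\nabla_jm_i^r .$$
Take $\eta$ so small that $\eta m_i^r\le1/2$. By (10), Young's inequality and (4), $\eta$ times this expression is at most
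$$\mathcal B(r^+,r)+\eta^2BK+2\eta^2\sum_{i,j}q_{ij}(r)(\nabla_jm_i^r)^2 .$$
Define the potential
$$Q_l=K+\Psi(r^l)+\eta\,\mathbb E[\varphi(r^l)-\varphi(r^*)].$$
Combining the last bound with (12), Lemma 2 and Theorem 1 gives
$$Q_{l+1}\le Q_l-\eta\,\mathcal E(r^l)+\eta\,(C\zeta^{1/8}+B\eta)\,(K+\Psi(r^l)).\tag{13}$$

We next bound the potential from below. Since $-\log z_j\ge1+\log b_j-b_jz_j$, every $z\in\mathcal Z(y)$ satisfies
$$\varphi(z)\ge\sum_jy_j\log b_j+|y|-\sum_iw_i(t_i+C_0).$$
Jensen's inequality gives $\mathbb E\varphi(r^*)\le\mathbb E\sum_jy_j\log b_j$. Also $\mathbb E|y|=\mathbb E\sum_it_iw_i$. Hence $\mathbb E[\varphi(r^l)-\varphi(r^*)]\ge-2C_0K$, and $Q_l\ge K/2+\Psi(r^l)$ for small $\eta$.

Optimality of $r^0$ and Lemma 3 give $Q_0\le K+\mathbb E\Phi(r^*)+\eta^2\le CK$. By induction, all expectations above are finite.

Choose $\eta$ with $B\eta\le\zeta^{1/8}$. Then (13) reads
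$$Q_{l+1}\le(1+\eta\gamma)Q_l-\eta\,\mathcal E(r^l),\qquad\gamma=C\zeta^{1/8}.$$
Take $\eta\gamma\le1$ and $L=\lceil1/(\eta\gamma)\rceil$. Then $Q_l\le e^2Q_0$ for $l\le L$, and summation gives
$$\frac1L\sum_{l<L}\mathcal E(r^l)\le C\zeta^{1/8}K.\tag{14}$$
The constant in (14) does not depend on the kernels.

It remains to pass from $\mathcal E$ to the output. For $u\in I$, (3) gives $(g^r_{i,u}-g^*_{i,u})^2\le4e^{C_0/\tau}D(g^*_{i,u}\Vert g^r_{i,u})$. Also $\int_Ik_i^2/(-k_i')\le2\int_Ih_i^2/(-h_i')$, which is bounded over $\mathcal P$. By Cauchy–Schwarz and (14),
$$\frac1K\sum_i\mathbb E\Big(\hat w_i-\int_Ik_i\,g^*_{i,u}\,du\Big)^2\le C(\tau)\,\zeta^{1/8},$$
where $C(\tau)$ is independent of $\zeta$.

By (7), the difference $m_i-\int_Ik_ig^*_{i,u}\,du$ lies in $[0,m_i]$ and has mean at most $\zeta+\int_{I^c}h_i$. As in Step 2 of Section 3.1, its second moment is at most $C(\zeta+\int_{I^c}h_i)^{1/2}$. By Dini's theorem, $\int_{I^c}h\to0$ uniformly over $\mathcal P$ as $\tau\to0$.

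Choose first $\tau$, then $\zeta$, and then $\kappa,\eta,L$. The simulation error in the output is made negligible by taking enough runs. ∎

### 5.3 Proof of Theorem 2

Put $w_i=\exp(x_i-\mu_i-\Sigma_{ii}/2)$ and $W=\sum_ip_iw_i$, so that $\theta_i/p_i=w_i/W$. For random vectors write $\|X\|^2=K^{-1}\sum_i\mathbb EX_i^2$. Apply Theorem 4 with a small accuracy $\varepsilon'$, and decrease $\kappa$ so that $\kappa-1\le\varepsilon'$.

Below, $o(1)$ refers to $K_0\to\infty$ and is uniform in the topics. We have $W\to1$ in $L^4$, and $\mathbb EW^{-8}\le C$ by Jensen's inequality. Hence $\|w/W-w\|=o(1)$.

Let $\mathbb P_u$ be the Poisson model with $A_{ji}=u\,p_i\beta_{ij}$, and let $e(u)=\|w-\mathbb E[w\mid y]\|$ under $\mathbb P_u$.

*The optimal error varies slowly with $u$.* For $c\ge1$, the law of $cw_i$ corresponds in (5) to $h_i(\cdot/c)\ge h_i$. So $cw$ is distributed as $w'+\xi$, where $w'$ is a copy of $w$ and $\xi\ge0$ is independent of it. A document from $\mathbb P_{cu}$ is then a document from $\mathbb P_u$ with weights $w'$, plus words generated by $\xi$. Revealing $\xi$ and those words can only reduce the error. Therefore
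$$e(u)\le c\,e(cu).\tag{15}$$

*Comparison with $R^*$.* A document from $\mathbb P_{\kappa N}$ has at least $N$ words with probability $1-o(1)$. Apply the Bayes estimator for length $N$ to $N$ of them, chosen at random. Fourth moments are bounded, so $e(\kappa N)\le\sqrt{R^*}+o(1)$.

*The estimator.* Draw an integer $n\in[N/\kappa,N]$ with probability $1/(Zn)$, where $Z=\log\kappa+o(1)$. Keep $n$ random words of the document. Run Algorithm 1 with the matrix of $\mathbb P_{N/\kappa}$, and output $\hat\theta_i=p_i\hat w_i$.

Since $\int_0^\infty\Pr(\mathrm{Poisson}(uW)=n)\,du/u=1/n$, the joint law of $w$ and the kept words is
$$\frac1Z\int_0^\infty\mathbb P_u\big(\,\cdot\,,\ N/\kappa\le|y|\le N\big)\frac{du}u .$$
Under $\mathbb P_u$ we have $|y|/u\to1$ in probability. So this law is within $o(1)$ in total variation of the mixture of the $\mathbb P_u$ in which $\log u$ is uniform on $[\log(N/\kappa),\log N]$.

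For each such $u$, Theorem 4 applies to the weights $cw$ with $c=u\kappa/N\in[1,\kappa]$. Together with (15), it gives
$$\|\hat w-w\|\le\kappa\,e(u)+\sqrt{\varepsilon'}+C(\kappa-1)\le\kappa^3e(\kappa N)+C\sqrt{\varepsilon'}.$$
The output is bounded and $w$ has bounded fourth moments, so the change of law costs $o(1)$. Thus $\sqrt{R(\hat\theta)}\le\sqrt{R^*}+C\sqrt{\varepsilon'}+o(1)$. Since $R^*\le C$, the theorem follows. ∎

## 6 Why is correlation different? Proof of Theorem 3

Correlation lets a block of topics hide a sign, and words can then encode parities of these signs. We show that the posterior recovers the signs, and that an efficient estimator close to the posterior mean would break the assumption.

Notation in this section is local. Set $k=21$. We choose absolute constants $\alpha,\Delta,\xi,\eta,q,G,\Lambda,\eta'$ in this order, with $\xi,\eta,\eta'$ small and the others large integers. Real numbers are computed to exponentially small error.

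### 6.1 The model

*Blocks.* In each block, $x=\lambda g+\sqrt s\,g'$, where $g$ is a standard Gaussian scalar and $g'$ is an independent standard Gaussian vector. Put $w=e^{x-s/2}$.

The functions $\sinh(c'g)$ with $|c'|\le\sqrt\delta$ span a dense subspace of the odd functions in Gaussian $L^2$. Indeed, if an odd $f$ is orthogonal to all of them, then the entire function $c'\mapsto\mathbb Ef(g)e^{c'g}$ vanishes. So there are $\gamma_l>0$ and $|c_l|\le\sqrt\delta$ such that
$$\Pr\Big(\Big|\sum_l\gamma_l\sinh(c_lg)-\operatorname{sign}g\Big|>\eta'\Big)\le\eta' .$$
Let $\gamma=\sum_l\gamma_l$. For each $l$, a block contains $M$ *mirror pairs* of topics with entries $\pm c_l$ in $\lambda$. Here $M$ is a large constant. The other half of the block consists of *witness pairs*, with entries $\pm\sqrt\delta$.

Negating $g$ and swapping the weights in all pairs preserves the law. The *shape* of a block is its representative with $g>0$ under this symmetry. The sign $\sigma=\operatorname{sign}g$ is uniform and independent of the shape.

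Let $O^\pm$ be the sum over $l$ of $\gamma_l$ times the average weight of the $M$ topics with entry $\pm c_l$. Then $O^\pm=E\pm\sigma J$, where $E$ and $J$ depend only on the shape. Call a shape *good* if
$$|J-1|\le2\eta'\qquad\text{and}\qquad O^\pm/\gamma\in[1/G,G].$$
As $M\to\infty$, $O^\pm/\gamma$ converges to a number in $[e^{-|g|},e^{|g|}]$. So we can ensure that a shape is bad with probability at most $\eta/(k+q)$.

*Topics.* Take $n$ data blocks and $\alpha n$ clauses. Each clause has $k$ slots, filled with independent uniform data blocks, and $q$ private mask blocks. Give the data blocks coefficients $\kappa_v=1$, and the masks coefficients $2,4,\dots,2^q$. Discard a clause if it repeats a block or contains a block of degree greater than $\Delta$.

Each remaining clause has two terms. Their rows of $A$ are defined by the rates
$$\Lambda\gamma\sum_v\kappa_vO_v^+\qquad\text{and}\qquad\Lambda\gamma\sum_v\kappa_vO_v^- .$$
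The column sums of $A$ are $O(1/M)$, hence below $t$ for large $M$. Add one filler term that raises every column sum to $t$, and set $\beta_{ij}=A_{ji}/t$. Paired topics have equal filler coefficients, so the filler rate depends only on the shapes.

The average of all $K$ weights converges to a constant $\omega\in[1,2]$.

### 6.2 The document determines the signs

Keep a $\mathrm{Poisson}(N/2)$ number of words. Up to an event of probability $o(1)$, the counts given $w$ are independent Poisson variables with means $(1+o(1))Aw/(2\omega)$.

Consider a clause whose shapes are good. The difference of its two counts, multiplied by $\omega/(\Lambda\gamma)$, estimates the integer $\sum_v\kappa_v\sigma_v$. The bias is $O(2^q\eta')+o(1)$ and the variance is $O(2^qG/\Lambda)$. The residue of this integer modulo four determines the product of the data signs.

Put $f=10^{-4}$. Our choice of constants makes the expected fraction of wrong or discarded parities at most $f^2$.

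Since $k$ is odd, an assignment that differs from $\sigma$ on at least $fn$ blocks changes a random parity with probability at least $f$. For large $\alpha$, Chernoff's inequality and a union bound show that, with probability $1-o(1)$, every such assignment changes at least a fraction $f/2$ of the parities. By Markov's inequality, the best-fitting assignment $\hat\sigma$ errs on an expected fraction at most $5f+o(1)<10^{-3}$.

For a data block $v$, let $Z_v(\theta)$ be $K\omega/(2\sqrt\delta)$ times the difference between the averages of $\theta$ over its positive and its negative witnesses. For large $M$ and $n$, this is arbitrarily close in $L^2$ to $\sinh(\sqrt\delta g_v)/\sqrt\delta$.

Let $\langle\cdot,\cdot\rangle$ average over data blocks and over all randomness. Then $\langle Z(\theta),\sigma\rangle\ge0.79$, $\|Z(\theta)\|\le2$ and $\|\hat\sigma-\sigma\|\le0.064$. Because $Z$ is linear, $\langle Z(\bar\theta),\hat\sigma\rangle=\langle Z(\theta),\hat\sigma\rangle$. It follows that $\langle Z(\bar\theta),\sigma\rangle\ge0.5$.

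Set $c=1/(800(1+q\alpha))$. Suppose that an efficient estimator has $R(\hat\theta)-R^*<c\delta$ for all topics and all large $K$. This excess equals $K\sum_i\mathbb E(\hat\theta_i-\bar\theta_i)^2$. Hence
$$\|Z(\hat\theta)-Z(\bar\theta)\|^2\le8(1+q\alpha)c=0.01 .$$
Clipping $Z(\hat\theta)$ to $[-50,50]$ gives an efficiently computable vector $\hat Z$ with
$$\langle\hat Z,\sigma\rangle\ge0.3.\tag{16}$$

### 6.3 The document can be simulated from noisy parities

It suffices to simulate Poisson counts with means $2Aw$. With probability $1-o(1)$ they contain at least $N$ words, and we select $N$ of these at random.

*A clause reveals little except its parity.* Fix good shapes. Let $P_\sigma$ be the law of the two counts of a clause, given its data signs and averaged over its mask signs.

If two sign patterns have the same product, their masks can be coupled so that the sums $\sum_v\kappa_v\sigma_v$ agree, except with probability $k2^{-q}$. The rates then differ by $O(\Lambda\gamma2^q\eta')$, and they are at least $\Lambda\gamma^2/G$. The total variation distance between the two laws is therefore at most
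$$k2^{-q}+O\big(2^q\eta'\sqrt{\Lambda G}\big)\le2^{-k-2}\eta .$$

For $\chi=\pm1$, let $\mu_\chi$ be the pointwise minimum of the $P_\sigma$ with product $\chi$. The rates lie in a fixed compact subset of $(0,\infty)$. So there are a fixed finite set $S$ and a constant $p_0>0$ with $\mu_\chi(S)\ge1-\eta/2$ and $\mu_\chi\ge p_0$ on $S$.

Let $Q_\chi$ be the normalized restriction of $\mu_\chi$ to $S$, and put $\nu=\eta p_0/2$. Then
$$P_\sigma=(1-\eta)\big[(1-\nu)Q_\chi+\nu Q_{-\chi}\big]+\eta P'_\sigma\tag{17}$$
for a probability measure $P'_\sigma$. Give each clause an independent coin that selects the last term with probability $\eta$. When it does not, a parity with noise $\nu$ is enough to generate the counts.

*Exposing the exceptional blocks.* Draw the shapes and the coins. Expose the bad data blocks, and repeat the following steps until nothing changes.

1. Reveal all slots occupied by exposed blocks.
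2. Open a clause if its coin selects the last term, if it has a bad block, or if it has fewer than six unrevealed slots.
3. Reveal all slots of open clauses and expose their blocks.

Given this exploration, the unrevealed slots are independent and uniform over the unexposed blocks.

For small $\eta$, Markov's inequality shows that coins and bad shapes directly expose at most $\xi n/4$ blocks, except with probability $\xi$. Every other opening exposes at most five new blocks, in a clause that already has sixteen exposed slots. If the total exceeded $\xi n$, some set of $\xi n$ blocks would contain sixteen slots of each of $\xi n/10$ clauses. For small $\xi$, the probability of this is at most
$$\binom n{\xi n}\binom{\alpha n}{\xi n/10}\left(\binom{21}{5}\xi^{16}\right)^{\xi n/10}\le\big(O(\alpha\xi^5)\big)^{\xi n/10}=o(1).$$

By (16), for small $\xi$ we can fix an outcome of the exploration with two properties. It leaves $n'\ge n/2$ blocks unexposed, and the conditional average of $\hat Z_v\sigma_v$ over these blocks is at least $0.2$. This outcome is the advice for our circuit.

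*The distinguisher.* Identify the unexposed signs with the secret of a sparse parity instance on $n'$ variables, with noise $\nu/k$ and a sufficiently large linear number of samples. Draw all other signs ourselves.

Pairing samples that have the same third index gives independent uniform four-variable samples. At most $n'$ samples remain unpaired. Every integer from $6$ to $k$ is a sum of threes and fours. We can therefore fill the unrevealed slots of each unopened clause and obtain their parity with noise at most $\nu$. Further independent flips make the noise exactly $\nu$.

Now (17) generates the counts of the unopened clauses. The open clauses and the filler involve only known quantities. So the topics and the document have the correct conditional law, and we compute $\hat Z$.

With probability bounded away from zero, the average $\varrho$ of $\hat Z_v\sigma_v$ over unexposed blocks is at least $0.1$. On $n'$ fresh triples, average the label times the product of the three entries of $\hat Z$. For planted labels this concentrates at $(1-2\nu/k)\varrho^3$. For uniform labels it concentrates at zero. This contradicts the assumption. ∎

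## 7 Conclusion and discussion

Than and Ho expected inference under logistic-normal priors to be easy on typical documents. For diagonal covariance this is true at every constant variance and for all topics, long after probable concavity has failed. The convexity responsible for it lives in the space of prediction rules and appears after averaging over documents. With correlations, the expectation is false in general under the sparse parity assumption.

Our results have limits. Theorem 2 is an approximation scheme for the posterior mean. Its exponent grows quickly as $\varepsilon\to0$, so the algorithm is not a practical one, and it does not sample the full posterior. In Theorem 3, the perturbation of $sI$ is small entry by entry but need not be small in operator norm. We leave open whether the posterior can be sampled in polynomial time for diagonal covariance, and whether correlations of small operator norm are harmless.
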